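# THE ACCEPT/REJECT RECORD OF THE LANGEVIN ALGORITHM IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Hastings [Has70] already advised the users of his algorithm to keep track of its rejections. Every run produces a binary sequence $\gamma_0,\gamma_1,\dots$, with $\gamma_k=1$ if the $k$-th proposal is accepted. We call this sequence the **record** of the run. The theory of optimal scaling prescribes its average: 57% for the Metropolis Adjusted Langevin Algorithm (MALA).

Thiéry's report [Thi] studies MALA on $d$-dimensional truncations of a measure $e^{-\Psi}\pi_0$, where $\pi_0$ is Gaussian on a Hilbert space. Its diffusion limit is explained by comparison with an Euler scheme thinned by independent coins, and the dependence of the true variables $\gamma_k$ is singled out as the main obstacle. We take this obstacle as our subject. *What is the law of the record, and how long must one watch it to learn anything about $\Psi$?*

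We answer for the chain started at stationarity, with step size $\ell d^{-1/3}$, under the assumptions of [Thi].

- The record is not asymptotically a sequence of independent coins. Over order $d^{1/3}$ steps it is close in total variation to coins driven by a hidden Ornstein–Uhlenbeck process, whose parameters depend only on $\ell$ (Theorem 3.3).
- For every $\tau>0$, a record of length $d^{4/3-\tau}$ is asymptotically indistinguishable from the record for $\Psi=0$. If $\Psi$ depends on finitely many linear functionals and has a Lipschitz Hessian, this holds up to length $d^{2-\tau}$ (Theorem 3.5).
- Neither exponent can be improved (Theorem 3.6).

1.1. **Notations.** We write $\|\mu-\nu\|$ for total variation distance, $\mathsf h^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, and $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information. The constants $c,C$, and those hidden in $\lesssim$, depend neither on $d$ nor on the length $n$ of the record. In the proofs $d$ is large.

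A quantity is **negligible** if it is $O(d^{-p})$ for every $p$. For random variables, $X=\mathcal O(\eta)$ means that $\|X\|_{L^p}\le C_p\eta$ for every finite $p$. The weaker statement $X\prec\eta$ means that $\mathbb P(|X|>d^\tau\eta)$ is negligible for every $\tau>0$.

## 2. Acceptance in high dimensions, a brief review

Limiting acceptance rates were found in [RGG97, RR98] for product targets; see [DSZ26] for a recent general treatment. The closest works to ours are [Thi] and its full version [PST12], whose Gaussian approximation of the log acceptance ratio we carry one order further. These results concern one step, or the law of large numbers. We know of no earlier description of the joint law of the record in this regime.

Several ideas below come from elsewhere.

- The squared radius governs the transient phase [CRR05, KOS18]. Its stationary fluctuations are studied for other samplers in [BKR22].
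- The description of a Metropolis chain by accepted states and geometric holding times is taken from [DR11].
- Oscillating potentials are known to disturb Langevin proposals [CLA+21, VK21].
- Section 5.4 uses a discrete form of the information balance for filters [MN05], together with positivity of Gaussian kernels, used for Metropolis chains in [Bax05].

We also need the following inequality of Kabanov, Liptser and Shiryaev [KLS86]; see also [JS03, Section V.4]. Let $\mathbb P,\mathbb P'$ be two laws of a sequence $(O_0,\dots,O_n)$, with initial marginals $\mathbb P_0,\mathbb P_0'$. Let $\mathsf h_k$ be the Hellinger distance between their conditional laws of $O_{k+1}$ given $O_0,\dots,O_k$. Then, for an absolute constant $C$,
$$\|\mathbb P-\mathbb P'\|\le\|\mathbb P_0-\mathbb P'_0\|+C\Big(\mathbb E_{\mathbb P}\sum_{k<n}\mathsf h_k^2\Big)^{1/2}.\tag{2.1}$$

## 3. The record for Langevin proposals

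3.1. **Preliminaries.** Let $\pi_0$ be a centred Gaussian measure on a separable Hilbert space, whose covariance has eigenpairs $(\phi_j,\lambda_j^2)$. The space $\mathcal H^s$ has squared norm $\sum_j j^{2s}\langle\cdot,\phi_j\rangle^2$. We keep $d$ modes and divide each by its standard deviation. The target becomes the density $\pi\propto e^{-U}$ on $\mathbb R^d$, where
$$U(x)=\tfrac12|x|^2+\psi(x),\qquad \psi(x)=\Psi\Big(\sum_{j\le d}\lambda_jx_j\phi_j\Big).$$

3.2. **Assumptions on $\pi_0$ and $\Psi$.** The first set of assumptions is that of [Thi].

**Assumptions 3.1.** *One has $\lambda_j\asymp j^{-\kappa}$ and $0\le s<\kappa-\frac12$. The functional $\Psi$ is $C^2$ on $\mathcal H^s$, is bounded below, and has a bounded second derivative.*

The matrix $B=\mathrm{diag}(j^s\lambda_j)$ then has bounded Hilbert–Schmidt norm, and
$$-C\le\psi(x)\le C(1+|Bx|^2),\quad|\nabla\psi(x)\cdot v|\lesssim(1+|Bx|)|Bv|,\quad|\nabla^2\psi(x)[v,w]|\lesssim|Bv||Bw|.\tag{3.1}$$
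In particular $\pi\le C\,\mathrm N(0,I_d)$, by Jensen's inequality for the normalizing constant.

The next assumption is used only where stated. It covers sufficiently smooth likelihoods built from finitely many linear observations.

**Assumption 3.2** (with $0<\beta\le1$). *One has $\Psi=F(l_1,\dots,l_{d_0})$, where the $l_i$ are continuous linear functionals on $\mathcal H^s$, and the Hessian of $F$ is bounded and globally $\beta$-Hölder.*

3.3. **Algorithm description and main theorems.** Fix $\ell>0$, and put $\epsilon=d^{-1/6}$ and $\delta=\ell\epsilon^2$. In our coordinates the preconditioned proposal of [Thi] is
$$y=x-\delta\nabla U(x)+\sqrt{2\delta}\,\xi,\qquad\xi\sim\mathrm N(0,I_d).$$
Let $\Pi(x,y)$ be the joint density of $x\sim\pi$ and $y$, and let $\Pi^{\mathsf T}(x,y)=\Pi(y,x)$. The proposal is accepted with probability $G(Q)$, where $G(t)=1\wedge e^t$ and $Q=\log(\Pi^{\mathsf T}/\Pi)$. Expanding the squares gives the standard formula
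$$Q=\mathcal T+\tfrac\delta4\big(|\nabla U(x)|^2-|\nabla U(y)|^2\big),\qquad\mathcal T=\psi(x)-\psi(y)+\tfrac12\big(\nabla\psi(x)+\nabla\psi(y)\big)\cdot(y-x).\tag{3.2}$$

Write $P$ for the Metropolis kernel and $a(x)=\mathbb E[G(Q)\mid x]$. The chain $(x_k)$ always starts from $\pi$. We denote by $\mathcal L_\Psi^{d,n}$ the law of $(\gamma_0,\dots,\gamma_{n-1})$.

With $Z\sim\mathrm N(-\ell^3/4,\ell^3/2)$, define
$$\alpha=\mathbb E\,G(Z),\qquad b=\frac{\alpha\ell^2}{\sqrt8},\qquad\theta=\frac4{\ell^2}\,\mathbb E[Z^2G(Z)],\qquad\rho=\frac b{\sqrt{\alpha(1-\alpha)}}.$$
Let $V$ be the stationary centred Ornstein–Uhlenbeck process with covariance $e^{-\theta|t|}$, and let $W$ be an independent Brownian motion. Let $\mathcal D(T)$ be the total variation distance between the laws on $[0,T]$ of $W$ and of
$$Y_t=W_t+\rho\int_0^tV_u\,du.$$

**Theorem 3.3.** *Suppose that Assumptions 3.1 hold.*

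*(i) Uniformly in $k\ge1$,*
$$\mathrm{Cov}(\gamma_0,\gamma_k)=b^2d^{-1/3}\exp(-\theta kd^{-1/3})+O(d^{-1/2}).$$

*(ii) Fix $T>0$ and let $n=\lfloor Td^{1/3}\rfloor$. Let $\mathcal M^{d,n}$ be the law of $n$ coins that are independent given $V$, with success probabilities $\alpha+\epsilon bV_{k\epsilon^2}$ clipped to $[0,1]$. Then $\|\mathcal L^{d,n}_\Psi-\mathcal M^{d,n}\|\to0$.*

*(iii) For the same $n$, $\|\mathcal L_\Psi^{d,n}-\mathrm{Bernoulli}(\alpha)^{\otimes n}\|\to\mathcal D(T)\in(0,1)$. This distance tends to $0$ if $n\ll d^{1/3}$, and to $1$ if $n\gg d^{1/3}$.*

**Remark 3.4.** Let $\hat\alpha_n$ be the empirical acceptance rate. Summing (i) gives
$$n\,\mathrm{Var}(\hat\alpha_n)\to\alpha(1-\alpha)+2b^2/\theta\qquad\text{for }d^{1/3}\ll n\ll d^{1/2}.$$
At $\alpha=0.574$ the limit is about $0.52$, more than twice the binomial value $0.24$.

The limit in Theorem 3.3 does not involve $\Psi$. Our main result shows that the record stays insensitive to $\Psi$ far beyond the diffusive time scale.

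**Theorem 3.5.** *Suppose that Assumptions 3.1 hold. Take $\beta=0$, or take $\beta\in(0,1]$ and suppose also Assumption 3.2. For every $\tau>0$ there is a constant $C$ such that, for all $d$ and $n$,*
$$\|\mathcal L^{d,n}_\Psi-\mathcal L^{d,n}_0\|\le C\Big(\sqrt n\;d^{-(2+\beta)/3+\tau}+d^{-1/2}\Big).$$

No convexity or mixing assumption is needed.

**Theorem 3.6.** *For each $\beta\in[0,1]$ there is a functional $\Psi$, independent of $d$ and satisfying the hypotheses of Theorem 3.5, such that*
$$\|\mathcal L^{d,n}_\Psi-\mathcal L^{d,n}_0\|\to1\qquad\text{whenever }n\ge d^{(4+2\beta)/3+\tau}\text{ for a fixed }\tau>0.$$
*This functional depends on one coordinate, and a test based on $\hat\alpha_n$ separates the two laws.*

**Remark 3.7.** The critical exponent for each of these classes is therefore $(4+2\beta)/3$. We do not determine subpolynomial factors, nor whether the exponent $2$ extends to smooth $\Psi$ of infinite rank.

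## 4. The diffusive time scale

4.1. **One step.** Put $R(x)=(|x|^2-d)/\sqrt{2d}$.

**Lemma 4.1.** *Let $x\sim\pi$, let $y$ be the proposal, and let $\Delta$ be the increment of $R$ in one Metropolis step.*

*(a) $Q=\frac\delta4(|x|^2-|y|^2)+\mathcal O(\epsilon^2)=Z+\mathcal O(\epsilon)$, for a copy of $Z$ independent of $x$.*

*(b) $a(x)=\alpha+\epsilon bR(x)+\mathcal O(\epsilon^2)$.*

*(c) $\Delta=\mathcal O(\epsilon)$, $\ \mathbb E[\Delta\mid x]=-\theta\epsilon^2R(x)+\mathcal O(\epsilon^3)$ and $\mathbb E[\Delta^2\mid x]=2\theta\epsilon^2+\mathcal O(\epsilon^3)$.*

*(d) The laws of $|x|$ under $\pi$ and under $\mathrm N(0,I_d)$ are $O(d^{-1/2})$ apart in total variation.*

*Proof.* Since $\pi\le C\,\mathrm N(0,I_d)$, the variables $|Bx|$, $|B\xi|$ and $R(x)$ are $\mathcal O(1)$, and $|B(y-x)|=\mathcal O(\epsilon)$. By (3.1),
$$|\mathcal T|\lesssim|B(y-x)|^2,\qquad\big||\nabla U(x)|^2-|x|^2\big|\lesssim1+|Bx|^2.$$
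This proves the first equality in (a). Removing $\delta\nabla\psi(x)$ from $y$ changes $|y|^2$ by $\mathcal O(\delta)$, so
$$Q=\tfrac{\delta^2}2(|x|^2-|\xi|^2)-\tfrac{\delta^3}4|x|^2-(1-\delta)\tfrac{\delta^{3/2}}{\sqrt2}\,x\cdot\xi+\mathcal O(\epsilon^2).$$
Set $N=x\cdot\xi/|x|$, $Z=-\ell^3/4-(\ell^3/2)^{1/2}N$ and $R'=(|\xi|^2-N^2-d+1)/\sqrt{2d}$. Then $x,Z,R'$ are independent, $\mathbb ER'=0$, and
$$Q=Z+\epsilon\tfrac{\ell^2}{\sqrt2}\big(R(x)-R'\big)+\mathcal O(\epsilon^2).$$
This completes (a).

Let $F(t)=t^jG(t)$ with $j\in\{0,1,2\}$. Its local Lipschitz constant has polynomial growth. The function $t\mapsto\mathbb EF(Z+t)$ is smooth, with derivatives of polynomial growth. Taylor's formula gives
$$\mathbb E[F(Q)\mid x]=\mathbb EF(Z)+\epsilon\tfrac{\ell^2}{\sqrt2}R(x)\,\mathbb E\Big[F(Z)\Big(\frac{2Z}{\ell^3}+\frac12\Big)\Big]+\mathcal O(\epsilon^2).$$
The product of $G$ with the density of $Z$ is even, so $\mathbb E[ZG(Z)]=0$. The case $j=0$ is now (b). The cases $j=1,2$ give (c), because $\Delta=-\gamma_0\sqrt8\,\ell^{-1}\epsilon\,(Q+\mathcal O(\epsilon^2))$.

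For (d), the ratio of the radial densities is $g(r)\propto\int e^{-\psi(r\vartheta)}d\vartheta$, where $d\vartheta$ is the uniform probability on the sphere. Since $\int|B\vartheta|^2d\vartheta\lesssim1/d$, (3.1) gives $|g'(r)|\lesssim d^{-1/2}+r/d$. The Gaussian Poincaré inequality yields $\mathrm{Var}_{\mathrm N(0,I_d)}\,g(|x|)\lesssim1/d$. ∎

4.2. **Proof of Theorem 3.3.**

(1) **Autocovariance.** Accepted pairs have the symmetric density $\Pi\wedge\Pi^{\mathsf T}$. Hence $\mathbb E[\gamma_0\mid x_1]=a(x_1)$, and
$$\mathrm{Cov}(\gamma_0,\gamma_k)=\mathrm{Cov}_\pi(a,P^{k-1}a),\qquad k\ge1.\tag{4.1}$$
Stationarity gives $\mathbb E\Delta=0$ and $\mathbb E\Delta^2=-2\mathbb E[R\Delta]$. By Lemma 4.1(c), $\pi(R)=O(\epsilon)$ and $\pi(R^2)=1+O(\epsilon)$. Since $P$ is a contraction, iterating the drift formula gives
$$\|P^kR-(1-\theta\epsilon^2)^kR\|_{L^2(\pi)}\lesssim\epsilon^3\sum_{j\ge0}(1-\theta\epsilon^2)^j\lesssim\epsilon.$$
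Inserting Lemma 4.1(b) into (4.1) proves (i).

(2) **The hidden process.** By Lemma 4.1(c), (d), stationarity and the diffusion approximation theorem [EK86, Theorem 7.4.1], the process $R(x_{\lfloor t/\epsilon^2\rfloor})$ converges weakly to $V$. By fourth moments, the largest remainder in Lemma 4.1(b) over $O(\epsilon^{-2})$ steps is $o(\epsilon)$ in probability. Moreover, $N_k=\sum_{j<k}\gamma_j$ satisfies $\epsilon^2N_{\lfloor t/\epsilon^2\rfloor}\to\alpha t$, locally uniformly in probability.

Let $X_0,X_1,\dots$ be the successive distinct states of the chain. Changing time, we obtain
$$H^d(t):=\epsilon^{-1}\big(a(X_{\lfloor\alpha t/\epsilon^2\rfloor})-\alpha\big)\ \Longrightarrow\ bV_t.$$

(3) **From weak convergence to total variation.** Given the whole sequence $(X_j)$, the holding times are independent and geometric with parameters $a(X_j)$. Thus, given $H^d$ and the earlier bits, $\gamma_k$ has success probability $\alpha+\epsilon H^d(\epsilon^2N_k/\alpha)$.

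By Skorokhod's representation, we may suppose that $H^d\to bV$ locally uniformly, almost surely. Fix such a realization. The relative entropy between the two conditional laws of the coins is at most
$$C\epsilon^2\sum_{k<n}\mathbb E\big(H^d(\epsilon^2N_k/\alpha)-bV_{k\epsilon^2}\big)^2.$$
The summands are uniformly bounded, and $\max_{k\le n}\epsilon^2|N_k-\alpha k|\to0$ in probability. The bound therefore tends to $0$. Pinsker's inequality and bounded convergence over the realizations give (ii).

(4) **Likelihood ratio.** Under independent $\mathrm{Bernoulli}(\alpha)$ coins, put $\chi_k=(\gamma_k-\alpha)/\sqrt{\alpha(1-\alpha)}$. Realize the walks $\epsilon\sum_{k<t/\epsilon^2}\chi_k$ so that they converge uniformly to $W$. For a fixed continuous path $V$ and large $d$, the conditional likelihood ratio is
$$\prod_{k<n}(1+\epsilon\rho V_{k\epsilon^2}\chi_k)\ \longrightarrow\ \Lambda=\exp\Big(\rho\int_0^TV\,dW-\frac{\rho^2}2\int_0^TV^2dt\Big).$$
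The convergence is in probability: expand the logarithm and approximate $V$ by step functions. Both sides have mean $1$, so it also holds in $L^1$.

Averaging over $V$ and using (ii), the distance in (iii) tends to $\frac12\mathbb E|\mathbb E[\Lambda\mid W]-1|$. By the Cameron–Martin formula this equals $\mathcal D(T)$.

We have $\mathcal D(T)<1$ because $\Lambda>0$, and $\mathcal D(T)>0$ because $\mathrm{Var}\,Y_T>T$. Pinsker's inequality gives $\mathcal D(T)^2\le\rho^2T/4$. The unit increments of $Y$ are ergodic with variance greater than $1$, so $\mathcal D(T)\to1$ as $T\to\infty$. Monotonicity of the distance in $n$ finishes the proof. ∎

## 5. Proof of Theorem 3.5

We may take $\tau<1/10$. Put
$$\eta=d^{-(2+\beta)/6},\qquad A=d^{\tau/3}.$$
The functional $\Psi$ perturbs each log acceptance ratio by about $\eta$, so a direct comparison reaches only $n\ll\eta^{-2}$. To reach $\eta^{-4}$, we first move the corner of $G$ to a place that does not depend on $\Psi$. The remaining first order perturbation is antisymmetric. We then show that the past of the radius carries too little information to predict it.

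5.1. **Radial coordinates.** If $\beta=0$, set $d_0=0$. If $\beta>0$, rotate $\mathbb R^d$ so that $\psi$ depends only on the first $d_0$ coordinates, and let $B$ be the projection on them. This preserves the law of the record, and (3.1) and the Hölder bound hold uniformly in $d$.

In both cases write $x=(u,r\vartheta)$, with $u\in\mathbb R^{d_0}$, $r>0$ and $|\vartheta|=1$. Put $z=(u,\vartheta)$, and abbreviate $x=(r,z)$, $y=(r',z')$. A direct computation gives
$$\Pi=c_d\exp\Big\{-\frac{|x|^2+|y|^2}4-\frac{1-\delta}{4\delta}|x-y|^2-\frac\delta4r^2-\frac{\psi(x)+\psi(y)}2+\omega(x,y)\Big\},\tag{5.1}$$
where
$$\omega(x,y)=\tfrac12\big(\psi(y)-\psi(x)-\nabla\psi(x)\cdot(y-x)\big)-\tfrac\delta4\big(|\nabla U(x)|^2-r^2\big).$$
Consequently
$$Q=q+\zeta,\qquad q=\tfrac\delta4(r^2-r'^2),\qquad\zeta=\omega(y,x)-\omega(x,y).$$

For MALA with step $\delta$ and target $\mathrm N(0,I_{d-d_0})$, the radius is a Markov chain. Denote its proposal density by $p_0(r,r')$, its acceptance probability by $a_0(r)$, and its kernel by $P_0$. For our chain, write the density of the proposed radius given $x$ as $L(x,r')\,p_0(r,r')$.

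Finally, for a function $F$ of pairs, define
$$F^\sharp\big((r,z),(r',z')\big)=F\big((r,z'),(r',z)\big).$$

**Lemma 5.1.** *Under $\Pi$:*

*(a) $\zeta=\mathcal O(\eta)$, $\ q=\mathcal O(1)$, $\ r-\sqrt d=\mathcal O(1)$ and $a_0(r)=\alpha+\mathcal O(\epsilon)$;*

*(b) $L^{-1}-1\prec\eta^2$ and $\mathbb E[L+L^{-2}]\lesssim1$;*

*(c) $\zeta^\sharp+\zeta\prec\eta^2$ and $\Pi^\sharp/\Pi-1\prec\eta$.*

*Proof.* Suppose first that $\beta>0$. Then $|u'-u|=\mathcal O(\sqrt\delta)$, and (3.2) gives
$$|\zeta|\lesssim|u'-u|^{2+\beta}+\delta(1+|u|+|u'|)|u'-u|=\mathcal O(\eta).$$
Here $L=1$, $\zeta^\sharp=-\zeta$ and $\Pi^\sharp=e^\zeta\Pi$. The remaining claims follow from Lemma 4.1 and $a_0(r)=\mathbb E[G(Q-\zeta)\mid x]$.

Now let $\beta=0$. Part (a) follows from Lemma 4.1, applied to $\psi$ and to $0$.

For (b), the law of $r'$ depends on $x$ only through $\mu=|x-\delta\nabla U(x)|$. The density $p_0$ corresponds to $\mu_0=(1-\delta)r$. Put $\Gamma=|\mu-\mu_0|/\sqrt{2\delta}$. From $|\mu-\mu_0|\le\delta|\nabla\psi|$ and $|\mu^2-\mu_0^2|\lesssim\delta(1+|Bx|^2)$ we get
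$$\Gamma^2\lesssim\delta(1+|Bx|^2),\qquad\Gamma\prec\sqrt{\delta/d}\asymp\eta^2.$$
Given $x$, the variable $L^{-1}$ is the conditional expectation, given $r'$, of a Gaussian likelihood ratio $e^{\Gamma N-\Gamma^2/2}$ with $N$ standard normal. Jensen's inequality bounds the conditional $L^p$ norm of $L^{-1}-1$ by $C_p\Gamma$ when $\Gamma\le1$. It also gives $\mathbb E[L+L^{-2}\mid x]\le2e^{\Gamma^2}$, whose expectation is bounded.

For (c), part (a) gives $r'/r-1\prec(\delta d)^{-1}\asymp\eta^2$. Exchanging the radii of $x$ and $y$ therefore moves each point by $\prec\eta^2$ in the seminorm $|B\,\cdot|$. By (3.1), $\psi$ and $\omega$ are locally Lipschitz for this seminorm, with constant $C(1+|Bx|+|By|)$. The first three terms in the exponent of (5.1) are invariant under $\sharp$. Hence $\zeta^\sharp+\zeta\prec\eta^2$ and $\log(\Pi^\sharp/\Pi)-\zeta\prec\eta^2$. ∎

5.2. **Moving the corner.** Let $m=\Pi\wedge\Pi^{\mathsf T}$ and $K=\{a\le(1+\alpha)/2\}$. By Lemma 4.1, $\pi(K^c)$ is negligible. Define the symmetric density
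$$m^*=m+|\Pi-\Pi^{\mathsf T}|\;\mathbf 1\{qQ<0,\ |\zeta|\le A\eta,\ x\in K,\ y\in K\}.$$
When $qQ<0$, both $|q|$ and $|Q|$ are at most $|\zeta|$. Therefore
$$m\le m^*\le\big(1+2A\eta\,\mathbf 1\{|q|\le A\eta\}\big)\,m.\tag{5.2}$$
The function $a^*(x)=\int m^*(x,y)\,dy/\pi(x)$ equals $a$ outside $K$, and so is at most $1$ everywhere. Thus $m^*$ defines a $\pi$-reversible chain $P^*$, which moves with density $m^*(x,\cdot)/\pi(x)$ and otherwise rejects.

The purpose of this definition is the identity
$$m^*=G(q)\,\Pi\,\exp\big(\zeta\,\mathbf 1\{q<0\}\big)\quad\text{outside a set of negligible }\Pi\text{-measure}.\tag{5.3}$$
Indeed, the right side equals $m+|\Pi-\Pi^{\mathsf T}|\mathbf 1\{qQ<0\}$ almost everywhere. The conditions $|\zeta|\le A\eta$ and $x\in K$ fail with negligible probability. On $\{qQ<0,|\zeta|\le A\eta\}$ we have $\Pi\le2m$, so the part of this set where $y\notin K$ has measure at most $2\pi(K^c)$.

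**Proposition 5.2.** *The records of length $n$ of the stationary chains $P$ and $P^*$ are at distance $\lesssim A^3\eta^2\sqrt n$.*

*Proof.* Cut a trajectory after every second acceptance. A block starts at $X_0$, has $N_0$ rejections, moves to $X_1$, has $N_1$ rejections, and moves to $X_2$. We retain only $O=(X_0,N_0,N_1,X_2)$. Hiding $X_1$ will smooth out the difference between the chains.

Work under $P$ with $X_0\sim\pi$, and put $q_i=q(X_i,X_{i+1})$. The likelihood ratio of a full block is
$$\Lambda=\prod_{i=0,1}\Big(\frac{1-a^*(X_i)}{1-a(X_i)}\Big)^{N_i}\frac{m^*}m(X_i,X_{i+1}).$$
By (5.2), $\Lambda\le4$ and
$$|\Lambda-1|\lesssim\sum_{i=0,1}\Big(N_i\,(a^*-a)(X_i)+A\eta\,\mathbf 1\{|q_i|\le A\eta\}\Big).\tag{5.4}$$

Let $\xi_0,\xi_1$ be the noises of the two accepted moves, and let $v=(0,\vartheta(X_0))$. Let $\Omega$ be the event that all $X_i$ lie in $K$ and that all the quantities
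$$N_i,\quad|v\cdot\xi_i|,\quad|B\xi_i|,\quad|BX_i|,\quad|r(X_i)-\sqrt d|$$
are at most $A$. Its complement is negligible. To see this, take a union bound over the first $d$ stationary steps, and use that $\{a<\alpha/2\}$ is negligible to control the $N_i$.

*The slope of $q$.* Vary $t=v\cdot\xi_0$, keeping $X_0$, $X_2$ and the other components of $\xi_0$ fixed. If $X_0$ satisfies the bounds above and $t\ge-A$, then $v\cdot X_1\ge\sqrt d/2$. On this half-line both $q_i$ are monotone, with
$$|\partial_tq_i|=\tfrac\delta2\sqrt{2\delta}\;v\cdot X_1\ge c.$$
Hence $|q_i|\le A\eta$ confines $t$ to a set of length $\lesssim A\eta$.

Apply the same argument to a single proposal from $X_i$, along its own radial direction. The variable $t$ is then standard normal, and (5.2) gives $(a^*-a)(X_i)\lesssim A^2\eta^2$ on $\Omega$.

*The conditional density of $t$.* Given $O$ and the other components of $\xi_0$, the density of $t$ is proportional to
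$$e^{-t^2/2}\,G(Q(X_0,X_1))\,(1-a(X_1))^{N_1}\,e^{-|\xi_1|^2/2}\,G(Q(X_1,X_2)).\tag{5.5}$$
Here $\partial_tX_1=\sqrt{2\delta}\,v$ and $\partial_t\xi_1=-(I-\delta\nabla^2U(X_1))v$. In particular $|\partial_t\xi_1|\le2$ and $|\xi_1\cdot\partial_t\xi_1|\le|v\cdot\xi_1|+C\delta|B\xi_1|$.

Formula (3.2) gives $|\nabla Q|\lesssim\delta(1+|x|+|y|)+|B(x-y)|$. Since $\delta\sqrt d\asymp\delta^{-1/2}$, it follows that $a$ is $C\delta^{-1/2}$-Lipschitz on $\{|x|\le3\sqrt d\}$. Also, $\log G$ is $1$-Lipschitz.

The logarithm of (5.5) is therefore $CA$-Lipschitz within distance $c$ of any $t$ for which $\Omega$ holds. At such a point the normalized density is at most $CA$. Consequently
$$\mathbb P\big(\Omega,\ |q_i|\le A\eta\mid O\big)\lesssim A^2\eta.$$

*Summing over blocks.* By (5.4),
$$|\mathbb E[\Lambda\mid O]-1|\lesssim A^3\eta^2+\mathbb P(\Omega^c\mid O).$$
Let $\mathsf h(x)$ be the Hellinger distance between the two laws of $O$ given $X_0=x$. We have shown that $\pi(\mathsf h^2)\lesssim A^6\eta^4$.

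Apply (2.1) to the sequence of retained blocks, stopped once their total duration reaches $n$. This sequence determines the record. Its Hellinger sum is at most $\sum_{k<n}\mathsf h^2(x_k)$, which has expectation $n\pi(\mathsf h^2)$. ∎

5.3. **An antisymmetric decomposition.** Put $m^0=G(q)\Pi/L$. Under $m^0(x,y)\,dy/\pi(x)$, the radius $r'$ has density $G(q)p_0(r,r')$. This is exactly the moving part of $P_0$.

**Lemma 5.3.** *There is a function $0<m^-\le m$ which, for fixed $r,r'$, is a symmetric positive semidefinite kernel in $(z,z')$, and a decomposition*
$$m^*=m^0+E+J+N$$
*such that $|E|\le A\eta^2m^0$, $\ J^\sharp=-J$, $\ |J|\le A\eta\,m^-$, and $\iint|N|$ is negligible.*

*Proof.* Choose $C_1$ such that $|\omega(x,y)|\le C_1|B(x-y)|^2+C_1\delta(1+|Bx|^2)$. Set
$$\varphi(x)=\tfrac12\psi(x)+C_1|Bx|^2+C_1\delta(1+|Bx|^2),\qquad\bar\varphi(z)=\varphi(r,z)\vee\varphi(r',z),$$
and
$$m^-=c_d\exp\Big\{-\frac{|x|^2+|y|^2}4-\frac{1-\delta}{4\delta}|x-y|^2-\frac\delta4(r\vee r')^2+2C_1Bx\cdot By-\bar\varphi(z)-\bar\varphi(z')\Big\}.$$
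Comparison with (5.1) gives $m^-\le m$.

For fixed radii, $m^-$ has the form $g(z)g(z')e^{\mathsf b(z,z')}$, where $\mathsf b$ is a symmetric nonnegative bilinear form. It is thus positive semidefinite, by Schur's product theorem. As in the proof of Lemma 5.1(c), replacing $\varphi$ by $\bar\varphi$ changes the exponent by $\prec\eta^2$. Hence $m^-/(G(q)\Pi)-1\prec\delta$.

Now define
$$J_0=\tfrac12\mathbf 1\{q<0\}\,G(q)\big(\zeta\Pi-(\zeta\Pi)^\sharp\big),\qquad J=J_0\,\mathbf 1\{|J_0|\le A\eta\,m^-\}.$$
Since $q$ and $m^-$ are invariant under $\sharp$, we have $J^\sharp=-J$. By Lemma 5.1(a) and (c),
$$\frac{J_0}{G(q)\Pi}-\zeta\,\mathbf 1\{q<0\}\prec\eta^2,$$
so $J=J_0$ outside a negligible set. Together with (5.3) and Lemma 5.1(b), this gives $(m^*-m^0-J)/m^0\prec\eta^2$.

Let $E=m^*-m^0-J$ where this ratio has modulus at most $A\eta^2$, and let $E=0$ elsewhere. The remainder $N$ is supported on a set of negligible $\Pi$-measure, and $|N|\le(3+L^{-1})\Pi$. Its integral is negligible by Cauchy–Schwarz and Lemma 5.1(b). ∎

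5.4. **The information balance.** In this subsection $(x_k)$ is the stationary chain $P^*$, and $r_k$ is its radius.

**Proposition 5.4.** *Let $\mathsf h_k$ be the Hellinger distance between $P_0(r_k,\cdot)$ and the conditional law of $r_{k+1}$ given $r_0,\dots,r_k$. Then $\mathbb E\sum_{k<n}\mathsf h_k^2\lesssim nA^6\eta^4$.*

*Proof.* (1) **Reduction to $J$.** Let $\mathcal G$ be either $\sigma(x_k)$ or $\sigma(r_0,\dots,r_k)$. For a function $F$ of pairs, take the density of $r'$ under $F(x_k,y)\,dy/\pi(x_k)$, and let $\hat F(r')$ be its conditional expectation given $\mathcal G$.

The conditional law of $r_{k+1}$ consists of the density $\hat m^*$ and an atom at $r_k$. The law $P_0(r_k,\cdot)$ consists of $\hat m^0$ and an atom at the same point. The two densities contribute to $\mathsf h^2$ at most
$$\chi=\int\frac{(\hat m^*-\hat m^0)^2}{\hat m^*+\hat m^0}\,dr'.$$
The atoms contribute at most $2\chi/(1-a_0(r_k))$, and $1-a_0(r_k)\ge c$ outside a negligible event.

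With $w=\hat m^*+\hat m^0$, the integrand of $\chi$ is $\min(t^2/w,|t|)$ at $t=\hat E+\hat J+\hat N$. This function of $t$ is subadditive up to a constant. Lemma 5.3 and $x_k\sim\pi$ give
$$\mathbb E\,\mathsf h^2\big(\mathrm{law}(r_{k+1}\mid\mathcal G),P_0(r_k,\cdot)\big)\lesssim A^2\eta^4+\mathbb E\int\frac{\hat J^2}{\hat m^*}\,dr'.\tag{5.6}$$

(2) **Information gained in one step.** We claim that
$$\iota:=I(x_0;r_1\mid r_0)\lesssim A^2\eta^2\log d.\tag{5.7}$$
Let $\mu_x$ be the law of $r_1$ given $x_0=x$, and put
$$\bar\mu_r=(1-2\eta^2)P_0(r,\cdot)+\eta^2p_0(r,\cdot)+\eta^2\,\mathrm{Dirac}_r.$$
Since $|J|\le A\eta m^*$, (5.6) gives $\mathbb E\,\mathsf h^2(\mu_{x_0},\bar\mu_{r_0})\lesssim A^2\eta^2$.

The density $g=d\mu_x/d\bar\mu_r$ is at most $\eta^{-2}$ on the atom, and at most $2\eta^{-2}L$ elsewhere. Hence $\mathbb E\int g\,d\mu_{x_0}\lesssim d$, by Lemma 5.1(b). For large $d$ and all $g\ge0$,
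$$g\log g-g+1\le C(\log d)(\sqrt g-1)^2+d^{-3}g^2,$$
as one sees by separating $g\le d^4$ from $g>d^4$. Finally, $\iota$ is at most the mean relative entropy of $\mu_{x_0}$ with respect to $\bar\mu_{r_0}$. This proves (5.7).

(3) **Information lost.** Put $H_k=(r_0,\dots,r_{k-1})$ and
$$I_k=I(x_k;H_k\mid r_k),\qquad D_k=I(x_k;H_k\mid r_k,x_{k+1}).$$
The Markov property and the chain rule give $I_k=I(x_{k+1};H_k\mid r_k)+D_k$. They also give
$$I_{k+1}=I(x_{k+1};r_k\mid r_{k+1})+I(x_{k+1};H_k\mid r_k,r_{k+1})\le\iota+I(x_{k+1};H_k\mid r_k).$$
Here reversibility identifies the first term with $\iota$, and the inequality uses that $r_{k+1}$ is a function of $x_{k+1}$. Since $I_0=0$, all these quantities are finite, and
$$\sum_{k<n}D_k\le n\iota.\tag{5.8}$$

(4) **Predicting $J$ forces a loss of information.** Take $\mathcal G=\sigma(r_0,\dots,r_k)$, and write $r=r_k$. Let $f(z)$ and $\tilde f(r',z')$ be the densities of the laws of $x_k$ and $x_{k+1}$ given $\mathcal G$, relative to their laws given $r_k$ alone. In polar coordinates,
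$$\hat F(r')=c(r,r')\iint f(z)\,F\,dz\,dz'$$
for a positive factor $c(r,r')$. Let $M_{r'}$ be the measure $c(r,r')\,m^-\,dz\,dz'$.

By definition $D_k=\mathbb E\log\big(f(x_k)/\tilde f(x_{k+1})\big)$. Relative entropy dominates $\mathsf h^2$, and $m^*\ge m^-$. Therefore
$$D_k\ge\mathbb E\int dr'\iint\Big(\sqrt{f(z)}-\sqrt{\tilde f(r',z')}\Big)^2dM_{r'}.$$
For a symmetric measure $M$ and square integrable $g,h$, expansion shows that
$$\iint(g(z)-h(z'))^2dM=\tfrac12\iint(g(z)-g(z'))^2dM+\tfrac12\iint(h(z)-h(z'))^2dM+\iint(g-h)(z)\,(g-h)(z')\,dM.$$
The last term is nonnegative for $M=M_{r'}$. Thus $\mathbb E\int\mathcal E(r')\,dr'\le2D_k$, where
$$\mathcal E(r')=\iint\big(\sqrt{f(z)}-\sqrt{f(z')}\big)^2dM_{r'}.$$

On the other hand, the antisymmetry of $J$ and Cauchy–Schwarz give
$$|\hat J(r')|\le\frac{A\eta}2\iint|f(z)-f(z')|\,dM_{r'}\le A\eta\,\sqrt{\mathcal E(r')\,\hat m^*(r')}.$$
By (5.6), $\mathbb E\,\mathsf h_k^2\lesssim A^2\eta^4+A^2\eta^2D_k$. Summing and using (5.7) and (5.8) proves the proposition. ∎

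5.5. **End of the proof.** For both $P^*$ and $P_0$ we have $\gamma_k=\mathbf 1\{r_{k+1}\ne r_k\}$ almost surely. Their initial radial laws coincide if $\beta>0$, and are $O(d^{-1/2})$ apart if $\beta=0$, by Lemma 4.1(d).

By (2.1) and Propositions 5.2 and 5.4, the law $\mathcal L_\Psi^{d,n}$ is within $C(A^3\eta^2\sqrt n+d^{-1/2})$ of the law of the record of $P_0$. The same holds for $\Psi=0$, with the same $d_0$. Since $A^3=d^\tau$, the triangle inequality proves Theorem 3.5. ∎

## 6. Proof of Theorem 3.6

Take $\psi$ to be the following function of the first coordinate $u$:
$$\psi(u)=\tfrac12u^2\quad\text{if }\beta=1,\qquad\psi(u)=\sum_{j\ge1}c_j\cos(2^ju),\quad c_j=\frac{2^{-(2+\beta)j}}{4j^2},\quad\text{if }\beta<1.$$
The corresponding $\Psi$ satisfies the hypotheses of Theorem 3.5, and $\nabla^2U\ge\frac12I$.

(1) **The means differ.** For this $\psi$ and for $\psi=0$, write $Q=q+\zeta$ as in Section 5.1, now with $d_0=1$. Under $\Pi$ the two terms are independent, $\mathbb Ee^\zeta=1$ and $\zeta=\mathcal O(\delta)$. The law of $q$ does not depend on $\psi$. The identity following (5.3) gives
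$$\mathbb EG(q)-\pi(a)=\mathbb E\big[|e^{q+\zeta}-1|\;;\ q(q+\zeta)<0\big].$$

Diagonalizing the quadratic form shows that $q$ is a difference of two independent $\chi^2_{d-1}$ variables with weights of order $d^{-1/2}$. Its characteristic function is thus bounded in modulus by $(1+ct^2)^{-1}$. Since $q\Rightarrow Z$, its density converges uniformly to the density $p_Z$ of $Z$.

The set $\{|\zeta|>\epsilon\}$ is negligible under $\Pi$, and by symmetry under $\Pi^{\mathsf T}$. Integrating first in $q$, we obtain
$$\mathbb EG(q)-\pi(a)=\big(\tfrac12p_Z(0)+o(1)\big)\,\mathbb E\zeta^2+\text{a negligible term}.\tag{6.1}$$

For $\psi=0$ one has $\zeta=\frac\delta4(u^2-u'^2)$ and $\mathbb E\zeta^2\sim\delta^3/2$. For $\psi=u^2/2$ one has $\zeta=\delta(u^2-u'^2)$ and $\mathbb E\zeta^2\sim4\delta^3$.

For $\beta<1$, (3.2) gives $\zeta=\mathcal T+\mathcal O(\delta^{3/2})$. With $u=w-h$ and $u'=w+h$,
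$$\mathcal T=2\sum_jc_j\sin(2^jw)\big(\sin(2^jh)-2^jh\cos(2^jh)\big).$$
The density of $(w,h)$ is at least $c\delta^{-1/2}$ on $[0,2\pi]\times[0,\sqrt\delta]$. Use orthogonality in $w$, and keep only the index with $1\le2^j\sqrt\delta<2$. This gives
$$\mathbb E\mathcal T^2\gtrsim c_j^2\gtrsim\delta^{2+\beta}(\log d)^{-4}\gg\delta^3.$$
In all cases, (6.1) shows that the mean acceptance rates for $\Psi$ and for $0$ differ by at least
$$c\,d^{-(2+\beta)/3}(\log d)^{-4}.\tag{6.2}$$

(2) **A conductance bound.** The following standard argument (compare [DCWY19]) applies to both targets. By Lemma 4.1(a), for a large constant $M$ the set
$$K'=\{x:\mathbb P(Q<-M\mid x)\le1/8\}$$
has a negligible complement. If $x,x'\in K'$ and $|x-x'|\le\sqrt\delta$, their proposal laws are at distance at most $1/2$. Hence $\|P(x,\cdot)-P(x',\cdot)\|\le1-c_0$, with $c_0=e^{-M}/4$.

Let $\pi(S)\le1/2$, and set
$$S_1=\{x\in S\cap K':P(x,S^c)<c_0/2\},\qquad S_2=\{x\in K'\setminus S:P(x,S)<c_0/2\}.$$
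These sets are at distance at least $\sqrt\delta$. Let $S_3$ be the complement of their union. Since $\nabla^2U\ge\frac12I$, the isoperimetric inequality for strongly log-concave measures (see [DCWY19]) gives $\pi(S_3)\ge c\sqrt\delta\min_{i=1,2}\pi(S_i)$. As $\pi(S_i)\ge\pi(S)-\pi(S_3)$, we get $\pi(S_3)\gtrsim\sqrt\delta\,\pi(S)$. By reversibility,
$$\int_SP(x,S^c)\,\pi(dx)\ge\frac{c_0}4\,\pi(S_3\cap K')\ge c\sqrt\delta\,\big(\pi(S)-d^{-10}\big).$$

(3) **The empirical rate concentrates.** We use the following theorem of [LS93]. Suppose that a lazy reversible chain with atomless invariant law has flow at least $\Phi(\pi(S)-s_0)$ out of every set $S$ with $\pi(S)\le\frac12$. Then an initial law bounded by $2\pi$ is within $2s_0+2e^{-j\Phi^2/2}$ of $\pi$ after $j$ steps.

Apply this to $(I+P)/2$ and the initial law $(1+\bar a)\pi$, where $\bar a=a-\pi(a)$. Let $\sigma$ be the spectral measure of $\bar a$ for $P$. With $j=\lceil C\delta^{-1}\log d\rceil$ we obtain
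$$\int\Big(\frac{1+t}2\Big)^j\sigma(dt)\lesssim d^{-10},\qquad\text{so}\qquad\sigma([1-1/j,1])\lesssim d^{-10}.$$
By Lemma 4.1(b), $\sigma$ has total mass $O(\delta)$. Formula (4.1) then gives, for $k\le n$,
$$\sum_{i=1}^k\mathrm{Cov}(\gamma_0,\gamma_i)=\int\sum_{i<k}t^i\,\sigma(dt)\lesssim j\delta+nd^{-10}.$$
Thus $\mathrm{Var}(\hat\alpha_n)\lesssim n^{-1}\log d+d^{-10}$ under both targets. For $n\ge d^{(4+2\beta)/3+\tau}$, this is of smaller order than the square of (6.2). By Chebyshev's inequality, comparing $\hat\alpha_n$ with the midpoint of the two means separates the two laws. ∎
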